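\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\mathrm{dist}}

\title{Robust and Fully-Dynamic Coresets That Forget:\\ A Tight Square-Root Law for Exact Data Deletion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coreset is a small weighted subset that stands in for a large training set. When an item is deleted for privacy, the coreset should forget it exactly: the new coreset must be distributed as if the item had never been inserted. Rebuilding achieves this, but it may replace the whole coreset. In this paper, we show that the number of items that must be replaced is, in the worst case, the \emph{square root} of the coreset size. For every non-negative loss whose datasets have $\varepsilon$-coresets of size $N\varepsilon^{-a}$, where $a\geq2$, we give a history-independent fully-dynamic coreset of expected size $M=N\varepsilon^{-a}\,\mathrm{polylog}\,n$ in which each update changes $O(\sqrt M)$ items in expectation. The same coreset is robust for all numbers of outliers at once. No continuity, boundedness or VC dimension assumption is needed. We then construct a convex continuous-and-bounded learning problem on which, for constant $\varepsilon$, every history-independent coreset of this size must change $\sqrt M/\mathrm{polylog}\,n$ items per update, even amortized. Without history independence, $O(\log n)$ amortized changes always suffice.
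\end{abstract}

\section{Introduction}

Training sets are large, contain outliers, and change over time. One source of change is that people withdraw their data. Ginart \emph{et al.}~\cite{GGVZ19} formalized what a withdrawal should mean: after the deletion, the output must have the same distribution as an output computed without the deleted item. This requirement is now called exact unlearning. For data structures under insertions and deletions it is known as \textbf{history independence}~\cite{Mic97,NT01}.

A \textbf{coreset}~\cite{HM04,FL11} is a natural object to maintain in this situation, since all later computation can be run on it. Henzinger and Kale~\cite{HK20} made general coresets fully dynamic by merge-and-reduce. Motivated in part by privacy deletion, Wang, Guo and Ding~\cite{WGD21} obtained coresets that are both fully dynamic and robust to outliers, for continuous-and-bounded (CnB) learning problems. Robust coresets have since been derived from ordinary ones for clustering~\cite{JL25} and for losses of bounded total sensitivity~\cite{ILWW25}. These two constructions make no error on the number of outliers, and their sizes grow linearly with it.

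However, the general dynamic methods may replace the entire coreset after one update. The number of changed items is called the \emph{recourse}. It is the number of updates passed on to whatever is built on top of the coreset, and it is a lower bound on the time needed to maintain the coreset explicitly. The usual way to reduce it is to be lazy and keep old decisions for as long as they remain valid. But old decisions carry information about deleted data, so history independence rules this out.

The difficulty is already visible in sensitivity sampling~\cite{FL11}. One item with a huge loss can make many other items irrelevant, and when it is deleted their sensitivities all jump together. Least squares regression does not have this problem. Its leverage scores only increase under deletion and they sum to the rank, so they move by $O(1)$ in total. A general loss has no such identity. Yoshida and Ito~\cite{YI22} obtained stable coresets for Euclidean clustering when the deleted item is uniformly random, and stability has been studied for many graph and covering problems~\cite{VY21,KY23}. For a general loss and an arbitrary deleted item, we know of no earlier bound better than rebuilding.

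\subsection{Our Contributions}

We determine the recourse of history-independent coresets of near-optimal size, up to logarithmic factors when $\varepsilon$ is constant.

Our first result is an \textbf{upper bound for every loss} (Theorem~\ref{thm-upper}). Suppose only that ordinary static $\varepsilon$-coresets of size $N\varepsilon^{-a}$ exist. Then there is a history-independent fully-dynamic coreset of expected size $O(M)$, where $M=N\varepsilon^{-a}\,\mathrm{polylog}\,n$, with expected recourse $O(\sqrt M)$ on each single update. It is a $(2\varepsilon,\varepsilon)$-robust coreset in the sense of~\cite{WGD21} for all numbers $z$ of outliers simultaneously, so changing $z$ costs nothing. The key idea is to define importance scores by a strongly concave program in which every item contributes a \emph{bounded} term. An item that hides many others then has a bounded price. The program pays this price in advance, so the hidden items have high scores before the deletion happens.

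Our second result is a \textbf{matching lower bound} (Theorem~\ref{thm-lower}). For every $M$ between $N$ and $N^{3/2}$, there is a convex CnB problem with coresets of size $N\varepsilon^{-2}\,\mathrm{polylog}\,N$ on which any history-independent coreset of size $M$ has recourse
\[
\Omega\big(N^{3/2}/(M\log^4N)\big).
\]
The bound holds for every $\varepsilon<1$ and for computationally unbounded algorithms. It is caused by history independence alone: without that requirement, every loss as above admits amortized recourse $O(\log n)$ (Theorem~\ref{thm-lazy}).

These results concern the number of changes. We do not claim that the scores can be computed in polynomial time for a general loss.

We build on several known ideas. Strong convexity is a classical source of stability~\cite{BE02}, and rounding with shared randomness is standard for Lipschitz algorithms~\cite{KY23}. Subsampling to isolate important items is used in~\cite{ILWW25}. Our use of shattered sets is in the spirit of the work of Brakensiek and Guruswami on Boolean losses~\cite{BG25}. The lower bound uses their theorem, together with bit-sampling hash functions~\cite{IM98}.

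\section{Preliminaries}

Let $f(\theta,x)\geq0$ be the loss of an item $x\in\mathcal X$ under a parameter $\theta\in\mathcal P$. A dataset is a set $X\subseteq\mathcal X$ of at most $n$ items. We take $n\geq4$ to be a power of two and write $L=\log_2n$. For a function $v$ on items, $v(X)$ denotes $\sum_{x\in X}v(x)$. A weighted subset $C$ of $X$ is a vector $w\in\mathbb R_{\geq0}^X$. Its size is the number of nonzero weights, and $f(\theta,C)=\sum_xw_xf(\theta,x)$. The trimmed loss $f_z(\theta,C)$ is the smallest loss that remains after discarding total weight at most $z$, where an item may be discarded in part.

\begin{definition}[coreset and robust coreset~\cite{FL11,WGD21}]
A weighted subset $C$ is an \emph{$\varepsilon$-coreset} of $X$ if $|f(\theta,C)-f(\theta,X)|\leq\varepsilon f(\theta,X)$ for all $\theta$. It is a \emph{$(\beta,\varepsilon)$-robust coreset} for $z$ outliers if, for all $\theta$,
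\[
(1-\varepsilon)f_{(1+\beta)z}(\theta,X)\leq f_z(\theta,C)\leq(1+\varepsilon)f_{(1-\beta)z}(\theta,X).
\]
\end{definition}

\begin{definition}[compressible loss]
Let $N\geq1$, and let $a\geq2$ be a constant. The loss is \emph{$(N,a)$-compressible} if every dataset has, for every $\delta\in(0,1)$, a $\delta$-coreset of size at most $N\delta^{-a}$.
\end{definition}

\begin{definition}[history independence]
A fully-dynamic algorithm starts from the empty dataset, receives insertions and deletions, and publishes a weighted subset of the current dataset after each update. It is \emph{history independent} if, for every fixed update sequence, the distribution of the published subset depends only on the current dataset. The \emph{recourse} of an update is the number of items whose weight changes.
\end{definition}

Update sequences are always fixed in advance, and hidden constants depend only on $a$.

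Let $\mathcal V$ be the set of finite non-negative combinations of the functions $f(\theta,\cdot)$. A coreset approximates every $v\in\mathcal V$. We write $\bar v=\min\{v,1\}$ and call $\bar v(X)$ the \emph{mass} of $v$ on $X$. A finite set $S$ is \emph{$\delta$-shattered} by a class $H$ of $[0,1]$-valued functions if there are levels $(r_y)_{y\in S}$ and functions $h_\sigma\in H$, $\sigma\in\{\pm1\}^S$, such that
\[
\sigma_y\big(h_\sigma(y)-r_y\big)\geq\delta\qquad\text{for all $\sigma$ and all $y\in S$.}
\]
Then $r_y\in[\delta,1-\delta]$. So if $h_\sigma=\bar v_\sigma$, the same inequalities hold for $v_\sigma$ itself.

\begin{lemma}[\cite{ABCH97}]\label{lem-net}
Let $H$ be a class of $[0,1]$-valued functions on at most $n$ items, and let $\delta\in(0,1)$. Suppose that every set $\delta$-shattered by $H$ has at most $D$ items, where $D\geq1$. Then $H$ contains an $8\delta$-net, in the maximum norm, of size $\exp(O(D\log^2(n/\delta)))$.
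\end{lemma}

The upper bound uses compressibility only through the next lemma, which is proved in Section~\ref{app-fat}.

\begin{lemma}\label{lem-fat}
If $f$ is $(N,a)$-compressible, every dataset that is $\delta$-shattered by $\{\bar v:v\in\mathcal V\}$ has at most $2N(4/\delta)^a$ items.
\end{lemma}

\textbf{Organization.} Section~\ref{sec-upper} gives the history-independent construction and its dynamic implementation. Section~\ref{sec-lower} proves the lower bound. Three supporting proofs are placed in the appendix.

\section{Our History-Independent Coreset Framework}\label{sec-upper}

Section~\ref{sec-unif} identifies the sets that can be sampled uniformly at rate $1/q$. Section~\ref{sec-score} shows how to choose such a set stably, and Section~\ref{sec-dyn} combines the rates.

Throughout this section, $f$ is $(N,a)$-compressible and $\varepsilon\in(0,1/2)$. We assume $\varepsilon\geq1/n$, since otherwise we can publish $X$ itself. Let $\eta$ be the largest power of two that is at most $c\,\varepsilon/L^3$, for a small constant $c$. For a large constant $c'$, define
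\[
\mathcal D=\{\tfrac18,\tfrac1{16},\dots,\eta\},\qquad B(q,\delta)=q(\delta L/\eta)^2,\qquad A=c'N\eta^{-a}L^6,
\]
where $q\in\{2,4,\dots,n\}$ and $\delta\in\mathcal D$. Note that $|\mathcal D|=O(L)$ and $B(q,\delta)\geq2$.

\subsection{Uniform Sampling for Thin Sets}\label{sec-unif}

Uniform sampling should work on a set if functions of small mass cannot behave in many different ways on it.

\begin{definition}[thin set]
A set $E\subseteq X$ is \emph{$q$-thin in $X$} if the following holds for all $\delta\in\mathcal D$ and $m>0$: every subset of $E$ that is $\delta$-shattered by $\{\bar v:v\in\mathcal V,\ \bar v(X)\leq m\}$ has at most $32m/B(q,\delta)$ items.
\end{definition}

\begin{lemma}\label{lem-sample}
Let $X$ be partitioned into $E_1,E_2,E_4,\dots,E_n$, where $E_q$ is $q$-thin in $X$ for each $q\geq2$. Independently give each $y\in E_q$ weight $w_y=q$ with probability $1/q$, and weight $0$ otherwise. With probability at least $1-n^{-10}$, for all $\theta$ and all $r\geq0$,
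\begin{equation}\label{eq-clip}
\Big|\sum_{y\in X}(w_y-1)\min\{f(\theta,y),r\}\Big|\leq\varepsilon\sum_{y\in X}\min\{f(\theta,y),r\}.
\end{equation}
Any weighted subset satisfying (\ref{eq-clip}) is an $\varepsilon$-coreset, and a $(2\varepsilon,\varepsilon)$-robust coreset for every $z\geq0$.
\end{lemma}

The proof is a chaining argument and is given in Section~\ref{app-sample}.

\subsection{The Stable Importance Scores}\label{sec-score}

Fix $q$ and $\delta\in\mathcal D$, and write $B=B(q,\delta)$. We could make $X$ thin by greedily removing the offending shattered sets, but one deletion could change all the greedy choices. We instead optimize over distributions on families of shattered sets.

A \emph{witness} is a finite set $S\subseteq\mathcal X$ together with functions $v_\sigma\in\mathcal V$, $\sigma\in\{\pm1\}^S$, such that the $\bar v_\sigma$ $\delta$-shatter $S$. Its \emph{load} on an item $x\in\mathcal X$ is $\E_\sigma\bar v_\sigma(x)$, with $\sigma$ uniform. For a finite family $\mathcal W$ of witnesses, let $\chi_{\mathcal W}$ be the indicator of the union of their sets, let $\lambda_{\mathcal W}$ be the sum of their loads, and let
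\[
b_{\mathcal W}(x)=\min\{2\lambda_{\mathcal W}(x)/B,\ 1\}.
\]
None of these objects depends on a dataset. The next lemma says that a family can cover many items only by putting a large load on many items.

\begin{lemma}\label{lem-cover}
For every family $\mathcal W$ and every dataset $X$, we have $\chi_{\mathcal W}(X)\leq qA+b_{\mathcal W}(X)$.
\end{lemma}

\begin{proof}
Let $Y$ be the set of covered items $y\in X$ with $\lambda_{\mathcal W}(y)\leq B/2$. Every other covered item has $b_{\mathcal W}=1$, so it suffices to prove $|Y|\leq qA$. Put $Z=|Y|/B$.

Assign each $y\in Y$ to one witness $i(y)$ whose set contains it. Select each witness independently with probability $1/B$, and independently draw a uniform sign vector $\sigma^i$ for each witness $i$. Let $Y'$ consist of the $y\in Y$ whose witness is selected, so that $\E|Y'|=Z$. Define
\[
\sigma_y=\sigma^{i(y)}_y,\qquad v=\sum_{i\text{ selected}}v_{i,\sigma^i}\in\mathcal V,\qquad\Gamma=\E\sum_{y\in Y'}\sigma_y\min\{v(y),2\}.
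\]

We first bound $\Gamma$ from below. Fix $y\in Y$, condition on $i=i(y)$ being selected, and let $I$ be the contribution of the other witnesses to $v(y)$. It is independent of $\sigma^i$, and
\[
\Pr[I>1]\leq\E\min\{I,1\}\leq\lambda_{\mathcal W}(y)/B\leq1/2.
\]
For fixed $I$, the function $\psi(t)=\min\{t+I,2\}$ is non-decreasing. Hence $\sigma_y\big(\psi(v_{i,\sigma^i}(y))-\psi(r_y)\big)$ is always non-negative, where $r_y$ is the level of $y$ in witness $i$. It is at least $\delta$ when $I\leq1$, because $r_y+\delta\leq1$. Since $\sigma_y\psi(r_y)$ has mean zero, we obtain $\Gamma\geq\delta Z/2$.

For the upper bound, condition on the selection. The signs $(\sigma_y)_{y\in Y'}$ are independent and uniform, and $\min\{v,2\}=2\,\overline{v/2}$. By Lemmas~\ref{lem-net} and~\ref{lem-fat}, the class $\{\bar v:v\in\mathcal V\}$ on $X$ has $\rho$-nets of logarithmic size $O(N\rho^{-a}L^2)$ for all $\rho\geq\delta/16$. Dudley's chaining bound over the $O(L)$ powers of two $\rho\in[\delta/16,1]$ gives
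\[
\E_\sigma\sup_{v\in\mathcal V}\sum_{y\in Y'}\sigma_y\bar v(y)\leq\frac{\delta|Y'|}{16}+O\Big(\sum_\rho\rho\sqrt{|Y'|N\rho^{-a}L^2}\Big)\leq\frac{\delta|Y'|}{16}+O\Big(L^2\sqrt{|Y'|N\delta^{2-a}}\Big).
\]
By Jensen's inequality, $\Gamma\leq\delta Z/8+O(L^2\sqrt{ZN\delta^{2-a}})$. Comparing the two bounds gives $Z=O(N\delta^{-a}L^4)$. Therefore $|Y|=BZ=O(qN\delta^{2-a}\eta^{-2}L^6)$. This is at most $qA$, because $\delta\geq\eta$ and $a\geq2$.
\end{proof}

Let $\mathcal K_X\subseteq[0,1]^X\times[0,1]^X$ be the closed convex hull of the pairs $(\chi_{\mathcal W},b_{\mathcal W})$ restricted to $X$. We maximize
\begin{equation}\label{eq-program}
\Phi_X(u,b)=\sum_{x\in X}\Big(u(x)-\tfrac12u(x)^2-2b(x)\Big)\qquad\text{over }(u,b)\in\mathcal K_X.
\end{equation}
The set $\mathcal K_X$ is compact and convex, and the objective is strictly concave in $u$ and linear in $b$. So all maximizers have the same first component. We call it the \emph{score} $u^X=u^X_{q,\delta}$.

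\begin{lemma}\label{lem-score}
The scores have the following properties.
\begin{enumerate}
\item $u^X(X)\leq2qA$.
\item If $S\subseteq\{y\in X:u^X(y)\leq1/2\}$ is $\delta$-shattered by $\{\bar v:v\in\mathcal V,\ \bar v(X)\leq m\}$, then $|S|\leq32m/B$.
\item If $X'=X\setminus\{x\}$, then $\sum_{y\in X'}\big(u^X(y)-u^{X'}(y)\big)^2\leq5$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(u,b)$ be a maximizer of (\ref{eq-program}).

\textbf{(1)} The empty family has value $0$, so $2b(X)\leq u(X)$. Lemma~\ref{lem-cover} is a linear inequality and hence holds on all of $\mathcal K_X$. Thus $u(X)\leq qA+u(X)/2$.

\textbf{(2)} The set $S$ and its shattering functions form a witness whose load $\lambda$ satisfies $\lambda(X)\leq m$. Adding this witness to a family sets $\chi_{\mathcal W}$ to $1$ on $S$ and increases $b_{\mathcal W}$ by at most $2\lambda/B$. Taking convex combinations and limits, we find $(u',b')\in\mathcal K_X$ with $u'=1$ on $S$, $u'=u$ elsewhere, and $b'\leq b+2\lambda/B$. By optimality,
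\[
0\geq\Phi_X(u',b')-\Phi_X(u,b)\geq\sum_{y\in S}\frac{(1-u(y))^2}{2}-\frac{4m}{B}\geq\frac{|S|}{8}-\frac{4m}{B}.
\]

\textbf{(3)} The set $\mathcal K_{X'}$ is the coordinate projection of $\mathcal K_X$. Extend a maximizer for $X'$ to a point $(u',b')\in\mathcal K_X$. The summand of $x$ in (\ref{eq-program}) always lies in $[-2,1/2]$, so
\[
\Phi_{X'}(u,b)\geq\Phi_X(u,b)-\tfrac12\geq\Phi_X(u',b')-\tfrac12\geq\Phi_{X'}(u',b')-\tfrac52.
\]
On the other hand, first-order optimality of $(u',b')$ for the quadratic $\Phi_{X'}$ gives
\[
\Phi_{X'}(u,b)\leq\Phi_{X'}(u',b')-\tfrac12\sum_{y\in X'}(u(y)-u'(y))^2.\qedhere
\]
\end{proof}

\subsection{The Fully-Dynamic Implementation}\label{sec-dyn}

\textbf{Our construction} is as follows.

\medskip
{\em Draw one threshold $\tau$ uniformly from $[1/4,1/2]$. Each item $y$ receives an independent uniform number $U_y\in[0,1]$ on insertion, which is erased on deletion. For the current dataset $X$ and $q\in\{2,4,\dots,n\}$, let
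\[
K_q(X)=\{y\in X: u^X_{q,\delta}(y)>\tau\text{ for some }\delta\in\mathcal D\}.
\]
Let $q_y$ be the smallest $q\in\{1,2,4,\dots,n/2\}$ with $y\in K_{2q}(X)$, or $q_y=n$ if there is none. Publish the weights $w_y=q_y\cdot\mathbf 1[U_y\leq1/q_y]$.}

\begin{theorem}\label{thm-upper}
Let $f$ be $(N,a)$-compressible, let $\varepsilon\in(0,1/2)$, and put $M=N\varepsilon^{-a}\log^{3a+8}n$. The above algorithm is history independent. For every dataset, its output has expected size $O(M)$. With probability at least $1-n^{-10}$, the output is an $\varepsilon$-coreset and a $(2\varepsilon,\varepsilon)$-robust coreset for all $z\geq0$ simultaneously. Every insertion and every deletion has expected recourse $O(\sqrt M)$.
\end{theorem}

\begin{proof}
The whole state is $(X,\tau,(U_y)_{y\in X})$, and its distribution depends only on $X$. Note that $AL^2=O(M)$.

\textbf{Quality.} Fix $\tau$ and let $E_q=\{y:q_y=q\}$. For $q\geq2$, the set $E_q$ is disjoint from $K_q(X)$. So it is $q$-thin by Lemma~\ref{lem-score}(2), and Lemma~\ref{lem-sample} applies.

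\textbf{Size.} By Lemma~\ref{lem-score}(1), at most $8qA$ items have $u^X_{q,\delta}>1/4$. So $|K_q(X)|=O(qAL)$, and the expected size is at most $1+\sum_{q<n}|K_{2q}(X)|/q=O(AL^2)$.

\textbf{Recourse.} Let $X'=X\setminus\{x\}$, and fix $q$ and $\delta$. The threshold $\tau$ separates the two scores of an item $y\in X'$ with probability at most $4|u^X_{q,\delta}(y)-u^{X'}_{q,\delta}(y)|$. It can do so only if one of them exceeds $1/4$, which holds for at most $16qA$ items. By the Cauchy--Schwarz inequality and Lemma~\ref{lem-score}(3),
\[
\E\,\big|(K_q(X)\,\triangle\,K_q(X'))\setminus\{x\}\big|\leq|\mathcal D|\cdot4\sqrt{80qA}=O(L\sqrt{qA}).
\]
Suppose that the weight of $y\in X'$ differs between $X$ and $X'$. Then its two values of $q_y$ differ. If $q$ is the smaller one, then $y\in K_{2q}(X)\triangle K_{2q}(X')$ and $U_y\leq1/q$. These two events are independent. Summing over the powers of two $q$, the expected recourse is at most
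\[
1+\sum_q\frac{O(L\sqrt{qA})}{q}=O(L\sqrt A)=O(\sqrt M).
\]
An insertion is the same comparison in the other direction.
\end{proof}

If the algorithm may remember the past, the greedy choice is enough and the recourse is much smaller.

\begin{theorem}\label{thm-lazy}
Without history independence, the size and quality guarantees of Theorem~\ref{thm-upper} can be achieved with expected amortized recourse $O(\log n)$.
\end{theorem}

\begin{proof}
Restart after every $k=\lceil AL\rceil$ updates. Items inserted during a phase are published with weight $1$, which preserves (\ref{eq-clip}). Let $X$ denote the items that were present at the start of the phase and have not been deleted since.

For each $(q,\delta)$, keep a growing family $\mathcal W$ of witnesses, and let $P$ be the union of their sets. Whenever some $S\subseteq X\setminus P$ with $|S|>32m/B$ is $\delta$-shattered by functions of mass at most $m$ on $X$, add this witness. Masses only decrease during the phase, so $b_{\mathcal W}(X)\leq|P|/16$. Lemma~\ref{lem-cover} gives $|P|-k\leq qA+|P|/16$, and hence $|P|=O(qA+k)$.

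Let $K_q$ be the union of the sets $P$ over $\delta\in\mathcal D$, and define $q_y$ and $w_y$ as before. Each $X\setminus K_q$ is $q$-thin and independent of the numbers $U_y$, so Lemma~\ref{lem-sample} applies. Within a phase $q_y$ only decreases, say to the final value $q_y^*$. The expected number of changes of $w_y$ is therefore $O(1/q_y^*)$. Moreover $\sum_y1/q_y^*=O(AL^2+kL)=O(kL)$, which also bounds the expected size. The first phase starts empty, and we charge each later phase to the $k$ updates before it.
\end{proof}

\section{Lower Bound for Continuous-and-Bounded Learning Problems}\label{sec-lower}

The square root in Theorem~\ref{thm-upper} comes from a single use of the Cauchy--Schwarz inequality. We now show that it cannot be avoided.

\begin{theorem}\label{thm-lower}
For every sufficiently large integer $N$ and every integer $M\in[N,N^{3/2}]$, there is a loss on $n=20M$ items with the following properties.
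\begin{enumerate}
\item The loss is $(N\,\mathrm{polylog}\,N,\,2)$-compressible. It can be taken to be $\{0,1\}$-valued, or to be convex and $1$-Lipschitz on the unit ball of $\mathbb R^{O(N)}$.
\item Let $\varepsilon<1$. Consider a history-independent algorithm whose output, on every dataset, has expected size at most $M$ and is an $\varepsilon$-coreset with probability at least $9/10$. Then some deletion has expected recourse
\[
\Omega\big(N^{3/2}/(M\log^4N)\big).
\]
The same bound holds for the expected amortized recourse on arbitrarily long update sequences.
\end{enumerate}
\end{theorem}

For constant $\varepsilon$, Theorem~\ref{thm-upper} gives these losses size $N\,\mathrm{polylog}\,N$ and recourse $\sqrt N\,\mathrm{polylog}\,N$. Taking $M$ to be that size, Theorem~\ref{thm-lower} shows that recourse $\sqrt N/\mathrm{polylog}\,N$ is necessary.

The idea is to index datasets by the vertices of an $N$-dimensional cube, with adjacent vertices giving almost equal datasets. Each item is indispensable on one Hamming sphere, and a small coreset must omit it on most of the cube. Isoperimetry then forces $\Omega(\sqrt N)$ changes along a typical edge. The main work is to keep \emph{every} dataset compressible. An intersection of many of our datasets could make many items indispensable at once. We prevent this by removing items pseudorandomly at every distance scale.

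\subsection{The Construction}

Call the elements of $\{\pm1\}^N$ \emph{states}, and let $\dist$ be the Hamming distance. Put $\Lambda=\ln n=\Theta(\log N)$, and let $g$ be the largest power of two that is at most $N/\Lambda^2$.

Let $\pi(j)=2^{-N}\binom Nj$. By Chebyshev's inequality, the integers $j$ with $\pi(j)<\sqrt N/n$ have total probability at most $1/4+(2\sqrt N+1)\sqrt N/n<1/2$. The remaining integers form an interval $[j_0,N-j_0]$, which we call the \emph{band}. Hoeffding's inequality gives $N/2-j_0\leq\sqrt{N\Lambda}$. For $j$ within $O(\sqrt{N\Lambda})$ of $N/2$, the ratio $\pi(j+1)/\pi(j)=(N-j)/(j+1)$ is $\exp(O(\sqrt{\Lambda/N}))$. Since $\pi(j_0-1)<\sqrt N/n$, it follows that
\begin{equation}\label{eq-binom}
\pi(j)=O(\sqrt N/n)\qquad\text{whenever }|j-j_0|\leq\Delta:=\sqrt{12N/\Lambda}.
\end{equation}

The items are $1,\dots,n$. All of the following random choices are independent.

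\medskip
{\em Each item $y$ receives a uniform state $\xi_y$. For each scale $r\in\{1,2,4,\dots,g\}$, it also receives a set $J_{y,r}$ that contains each coordinate with probability $\min\{1,3\Lambda/r\}$, and a function $h_{y,r}:\{\pm1\}^{J_{y,r}}\to\{0,1\}$ whose values equal $1$ with probability $r/(4g)$. The dataset of a state $\sigma$ is
\[
X_\sigma=\{y: h_{y,r}(\sigma|_{J_{y,r}})=0\text{ for all }r\}.
\]
The parameters are the pairs $(\sigma,y)$ with $y\in X_\sigma$ and $\dist(\sigma,\xi_y)=j_0$. The loss $f((\sigma,y),x)$ is $1$ if $x=y$ or $x\notin X_\sigma$, and is $0$ otherwise.}
\medskip

Under the parameter $(\sigma,y)$, the only item of $X_\sigma$ with positive loss is $y$. Thus every $\varepsilon$-coreset of $X_\sigma$ with $\varepsilon<1$ contains $y$.

\subsection{Every Dataset Has a Small Coreset}

For a Boolean loss, a set $I$ of items is \emph{non-redundant} if each $y\in I$ has a \emph{private parameter}, under which $y$ is the only item of $I$ with loss $1$.

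\begin{theorem}[\cite{BG25}]\label{thm-bg}
Suppose that a Boolean loss on $n$ items has no non-redundant set of more than $R$ items. Then, for every $\varepsilon\in(0,1)$, these items have an $\varepsilon$-coreset of size $R\,\varepsilon^{-2}\log^{O(1)}n$.
\end{theorem}

The hypothesis passes to subsets of the items. So compressibility follows from the next lemma.

\begin{lemma}\label{lem-nrd}
With probability at least $0.98$, every non-redundant set has $O(N\Lambda)$ items.
\end{lemma}

\begin{proof}
Let $T_r=\lceil4g\Lambda/r\rceil$, and note that $T_r\leq N$. We define families $\mathcal T_r$ of sets of states, starting from the largest scale. The family $\mathcal T_g$ consists of all sets of at most $T_g$ states. For $r<g$, a set $\Sigma$ belongs to $\mathcal T_r$ if $|\Sigma|\leq T_r$ and there is a $\Sigma'\in\mathcal T_{2r}$ such that each state of $\Sigma$ is within distance $2r$ of a state of $\Sigma'$. Then
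\[
|\mathcal T_g|\leq(2^N+1)^{T_g},\qquad|\mathcal T_r|\leq|\mathcal T_{2r}|\cdot\big(1+T_{2r}(N+1)^{2r}\big)^{T_r}.
\]
Hence $\ln|\mathcal T_r|=O(N\Lambda+g\Lambda^3)=O(N\Lambda)$. Let $Q=\lceil c''N\Lambda\rceil$ for a large constant $c''$, so that $2^{-Q}\sum_r|\mathcal T_r|\leq0.01$. We will use the fact that a binomial variable with mean at most $Q/6$ is at least $Q$ with probability at most $2^{-Q}$.

\textbf{Step 1: states that share many items form a set in $\mathcal T_1$.} Call a set $\Sigma$ of states \emph{rich} if $|\bigcap_{\sigma\in\Sigma}X_\sigma|\geq Q$. Call it \emph{$r$-separated} if its pairwise distances are at least $r$.

Fix an $r$-separated set $\Sigma$ of exactly $T_r$ states and an item $y$. Two of these states agree on $J_{y,r}$ with probability at most $n^{-3}$. If no two agree, their values under $h_{y,r}$ are independent. So
\[
\Pr\Big[y\in\bigcap_{\sigma\in\Sigma}X_\sigma\Big]\leq T_r^2n^{-3}+\Big(1-\frac r{4g}\Big)^{T_r}\leq\frac2n.
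\]
Different items are independent, so $\Sigma$ is rich with probability at most $2^{-Q}$. Therefore, with probability at least $0.99$, no $\mathcal T_r$ contains a rich $r$-separated set of $T_r$ states. Assume this event.

Let $\Sigma$ be rich, so that all its subsets are rich. We claim that every $r$-separated subset of $\Sigma$ belongs to $\mathcal T_r$, and prove this by downward induction on $r$. First, every subset of $\Sigma$ with at most $T_r$ states belongs to $\mathcal T_r$. For $r=g$ this is the definition. For $r<g$, take $\Sigma'$ to be a maximal $2r$-separated subset of $\Sigma$, which is in $\mathcal T_{2r}$ by induction. The assumed event now shows that no $r$-separated subset of $\Sigma$ has $T_r$ or more states, and the claim follows. For $r=1$ we conclude that \emph{every rich set belongs to $\mathcal T_1$}.

\textbf{Step 2: a set in $\mathcal T_1$ meets few spheres.} Say that $\Sigma$ \emph{reaches} $y$ if $\dist(\sigma,\xi_y)=j_0$ for some $\sigma\in\Sigma$. Fix $\Sigma\in\mathcal T_1$. By the definition of the families, there are at most $T_g=O(\Lambda)$ centers such that each $\sigma\in\Sigma$ is within distance $2g$ of some center $\hat\sigma$.

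The difference $\dist(\sigma,\xi_y)-\dist(\hat\sigma,\xi_y)$ is a sum of at most $2g$ independent signs. Its absolute value exceeds $\Delta$ with probability at most $2e^{-\Delta^2/(4g)}\leq2n^{-3}$. By (\ref{eq-binom}),
\[
\Pr[\Sigma\text{ reaches }y]\leq2T_1n^{-3}+T_g(2\Delta+1)\cdot O(\sqrt N/n)=O(N\sqrt\Lambda/n).
\]
So the expected number of items reached is at most $Q/6$. With probability at least $0.99$, every $\Sigma\in\mathcal T_1$ reaches fewer than $Q$ items. Assume this event too.

\textbf{Step 3: non-redundant sets are small.} Let $I$ be non-redundant, and choose a private parameter $(\sigma_y,y')$ for each $y\in I$. In all cases $I\setminus\{y\}\subseteq X_{\sigma_y}$. Let $I_1$ consist of the $y$ with $y'=y$, and let $I_2=I\setminus I_1$.

For $y\in I_1$ we have $I\subseteq X_{\sigma_y}$. If $|I_1|\geq Q$, the set $\{\sigma_y:y\in I_1\}$ is rich and reaches at least $Q$ items. This contradicts Steps 1 and 2.

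For $y\in I_2$ we have $I\setminus X_{\sigma_y}=\{y\}$, so these states are distinct. If $|I_2|>Q+T_1$, any $T_1+1$ of them form a rich set, which is too large to be in $\mathcal T_1$. Hence $|I|\leq2Q+T_1=O(N\Lambda)$.
\end{proof}

\subsection{The Recourse Is Large}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm-lower}}]
Let $(\sigma,\sigma')$ be a uniformly random edge of the cube. We need two more properties of the construction.

First, for a fixed edge, an item belongs to $X_\sigma\triangle X_{\sigma'}$ with probability at most $\sum_r\frac{3\Lambda}{r}\cdot\frac{2r}{4g}=O(\Lambda^4/N)$. By Markov's inequality, with probability at least $0.99$ the construction satisfies
\begin{equation}\label{eq-short}
\E_{(\sigma,\sigma')}|X_\sigma\triangle X_{\sigma'}|=O(n\Lambda^4/N).
\end{equation}
Second, let $\phi_y$ be the fraction of the states at distance $j_0$ from $\xi_y$ whose dataset contains $y$. The variables $\phi_y\in[0,1]$ are independent and have mean at least $1-\sum_rr/(4g)\geq1/2$. With probability at least $0.99$, their average is at least $0.45$. Fix a construction with both properties for which Lemma~\ref{lem-nrd} also holds. By Theorem~\ref{thm-bg}, its loss is $(N\,\mathrm{polylog}\,N,2)$-compressible.

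Consider an algorithm as in the theorem. By history independence, the probability $p_X(y)$ that $y$ belongs to the output on the dataset $X$ is well defined. Any update between $X$ and $X'$ has expected recourse at least $\|p_X-p_{X'}\|_1$. Define the level averages
\[
\mu_j=\frac1n\sum_y\E_\sigma\big[p_{X_\sigma}(y)\ \big|\ \dist(\sigma,\xi_y)=j\big].
\]
Every coreset contains the indispensable items, so $\mu_{j_0}\geq0.9\cdot0.45>0.4$. The size bound gives $\sum_j\pi(j)\mu_j\leq M/n=1/20$. The band has probability at least $1/2$, so it contains a level $j_1$ with $\mu_{j_1}\leq0.1$.

Fix $y$ and a level $j$ with $j_0\leq j<j_1$. Since $j$ is in the band and $j\leq3N/4$, the endpoints of the random edge are at distances $j$ and $j+1$ from $\xi_y$ with probability
\[
2^{1-N}\binom{N-1}{j}=2\pi(j)\frac{N-j}{N}\geq\frac{\sqrt N}{2n}.
\]
Conditioned on this event, each endpoint is uniform on its sphere. Summing over $y$ and $j$ and using the triangle inequality, we obtain
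\begin{equation}\label{eq-long}
\E_{(\sigma,\sigma')}\|p_{X_\sigma}-p_{X_{\sigma'}}\|_1\geq\frac{\sqrt N}{2}\sum_{j=j_0}^{j_1-1}|\mu_{j+1}-\mu_j|\geq0.15\sqrt N.
\end{equation}

By (\ref{eq-short}) and (\ref{eq-long}), some edge with $X_\sigma\neq X_{\sigma'}$ satisfies
\[
\|p_{X_\sigma}-p_{X_{\sigma'}}\|_1\geq\Omega\Big(\frac{N^{3/2}}{n\Lambda^4}\Big)\cdot|X_\sigma\triangle X_{\sigma'}|.
\]
Moving back and forth between these two datasets, one item at a time, proves the amortized bound. Some single step on this path changes $p$ by $\Omega(N^{3/2}/(n\Lambda^4))$ in $\ell_1$ norm. That step is a deletion in one of its two directions.

It remains to make the loss convex, which we do as in~\cite{Fel16}. There are at most $n2^N$ Boolean parameters $t$. Choose unit vectors $e_t\in\mathbb R^{O(N)}$ with pairwise inner products at most $1/2$. For $\|\theta\|_2\leq1$, define
\[
\hat f(\theta,x)=\max\big(\{0\}\cup\{\langle\theta,e_t\rangle-0.9:f(t,x)=1\}\big).
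\]
This function is convex and $1$-Lipschitz in $\theta$. Since $\|e_t+e_{t'}\|_2\leq\sqrt3<1.8$ for $t\neq t'$, at most one $t$ has $\langle\theta,e_t\rangle>0.9$. So each $\hat f(\theta,\cdot)$ is a non-negative multiple of some $f(t,\cdot)$, and $\hat f(e_t,\cdot)=0.1f(t,\cdot)$. The two losses therefore have exactly the same coresets.
\end{proof}

\begin{remark}
The bound for a single deletion uses only the distributions of the published coresets. It therefore also applies to any static algorithm equipped with an exact deletion operation in the sense of~\cite{GGVZ19}, whatever auxiliary information it stores.
\end{remark}

\section{Conclusion}

In this paper, we showed that every compressible loss has a robust, fully-dynamic coreset of nearly its static size that forgets deleted data exactly and changes only a square-root number of its items per update. For constant $\varepsilon$, the square root is optimal up to logarithmic factors, even for convex continuous-and-bounded losses. Two questions remain. Our lower bound weakens as the size grows and disappears at $N^{3/2}$, and we do not know whether some polynomial size always allows polylogarithmic recourse. It is also open for which losses the stable scores can be computed efficiently.

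\begin{thebibliography}{ILWW25}
\small
\bibitem[ABCH97]{ABCH97} N.~Alon, S.~Ben-David, N.~Cesa-Bianchi, and D.~Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. \emph{J. ACM}, 44(4), 1997.
\bibitem[BE02]{BE02} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{JMLR}, 2, 2002.
\bibitem[BG25]{BG25} J.~Brakensiek and V.~Guruswami. Redundancy is all you need. In \emph{STOC}, 2025.
\bibitem[Fel16]{Fel16} V.~Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. In \emph{NIPS}, 2016.
\bibitem[FL11]{FL11} D.~Feldman and M.~Langberg. A unified framework for approximating and clustering data. In \emph{STOC}, 2011.
\bibitem[GGVZ19]{GGVZ19} A.~Ginart, M.~Guan, G.~Valiant, and J.~Zou. Making AI forget you: data deletion in machine learning. In \emph{NeurIPS}, 2019.
\bibitem[HK20]{HK20} M.~Henzinger and S.~Kale. Fully-dynamic coresets. In \emph{ESA}, 2020.
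\bibitem[HM04]{HM04} S.~Har-Peled and S.~Mazumdar. On coresets for $k$-means and $k$-median clustering. In \emph{STOC}, 2004.
\bibitem[ILWW25]{ILWW25} C.~W.~In, Y.~Li, D.~Woodruff, and X.~Wu. Robust sparsification via sensitivity. In \emph{ICML}, 2025.
\bibitem[IM98]{IM98} P.~Indyk and R.~Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. In \emph{STOC}, 1998.
\bibitem[JL25]{JL25} S.~H.-C.~Jiang and J.~Lou. Coresets for robust clustering via black-box reductions to vanilla case. In \emph{ICALP}, 2025.
\bibitem[KY23]{KY23} S.~Kumabe and Y.~Yoshida. Lipschitz continuous algorithms for graph problems. In \emph{FOCS}, 2023.
\bibitem[Mic97]{Mic97} D.~Micciancio. Oblivious data structures: applications to cryptography. In \emph{STOC}, 1997.
\bibitem[NT01]{NT01} M.~Naor and V.~Teague. Anti-persistence: history independent data structures. In \emph{STOC}, 2001.
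\bibitem[VY21]{VY21} N.~Varma and Y.~Yoshida. Average sensitivity of graph algorithms. In \emph{SODA}, 2021.
\bibitem[WGD21]{WGD21} Z.~Wang, Y.~Guo, and H.~Ding. Robust and fully-dynamic coreset for continuous-and-bounded learning (with outliers) problems. In \emph{NeurIPS}, 2021. arXiv:2107.00068.
\bibitem[YI22]{YI22} Y.~Yoshida and S.~Ito. Average sensitivity of Euclidean $k$-clustering. In \emph{NeurIPS}, 2022.
\end{thebibliography}

\appendix
\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem-fat}}\label{app-fat}

Let $S\neq\emptyset$ be $\delta$-shattered with levels $r=(r_y)$. Put $\kappa=\delta/4$, and let $w$ be a $\kappa$-coreset of $S$. It suffices to show that $w$ has more than $|S|/2$ nonzero entries. Suppose that it does not.

Choose $s\in\{\pm1\}$ with $s\langle w-\mathbf 1,r\rangle\geq0$, and put $\gamma=s(w-\mathbf 1)-\kappa\mathbf 1$. The coreset property gives $\langle\gamma,v\rangle\leq0$ for every $v\in\mathcal V$. At least $|S|/2$ entries of $\gamma$ have absolute value at least $1-\kappa$. Let $\sigma$ be the sign vector of $\gamma$, with ties broken arbitrarily. Then
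\[
\langle\gamma,v_\sigma\rangle\geq\langle\gamma,r\rangle+\delta\|\gamma\|_1\geq-\kappa|S|+\delta(1-\kappa)|S|/2>0,
\]
which is a contradiction.\qed

\subsection{Proof of Lemma~\ref{lem-sample}}\label{app-sample}

For a $[0,1]$-valued function $h$, define its \emph{slice} by $s(h)=\max\{2h-1,0\}$.

\textbf{One rate.} Fix $q\geq2$ and write $E=E_q$. We show that, with probability at least $1-n^{-11}$,
\begin{equation}\label{eq-slice}
\Big|\sum_{y\in E}(w_y-1)\,s(\bar v)(y)\Big|=O(L\eta)\cdot\bar v(X)\qquad\text{for all }v\in\mathcal V.
\end{equation}
A function with a nonzero slice has mass more than $1/2$. So it suffices to prove the bound $O(L\eta m)$ for the class $H=\{\bar v|_E:\bar v(X)\leq m\}$, for each power of two $m\in[1,n]$.

We may assume that some slice in $H$ is nonzero. That function and the zero function $\frac18$-shatter a single item of $E$, so thinness gives $32m/B(q,\frac18)\geq1$. Hence $32m/B(q,\delta)\geq1$ for all $\delta\in\mathcal D$. By thinness and Lemma~\ref{lem-net}, $H$ contains an $8\delta$-net of size at most $e^{G_\delta}$, where
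\[
G_\delta=c_1L^2\cdot\frac{32m}{B(q,\delta)}=\frac{32c_1\,m\eta^2}{q\delta^2}\geq c_1L^2
\]
and $c_1$ is a large constant. Let $h_\delta$ be a net point within $8\delta$ of $h\in H$, and write
\[
s(h)=s(h_{1/8})+\sum_{\delta\in\mathcal D,\ \delta<1/8}\big(s(h_\delta)-s(h_{2\delta})\big)+\big(s(h)-s(h_\eta)\big).
\]
We regard the first term as the term of scale $1/8$. The term of scale $\delta$ is bounded by $48\delta$ in absolute value, is supported on at most $4m$ items, and is one of at most $e^{2G_\delta}$ functions. By Bernstein's inequality, for each such function $\zeta$,
\[
\Big|\sum_{y\in E}(w_y-1)\zeta(y)\Big|=O\Big(\delta\sqrt{qmG_\delta}+\delta qG_\delta\Big)=O(\eta m),
\]
except with probability $2e^{-3G_\delta}$.

The last term is bounded by $16\eta$. Since $8\eta\leq1/4$, it is supported on the set $\{h_\eta\geq1/4\}$, which has at most $4m$ items. There are at most $e^{G_\eta}$ such sets, and $qG_\eta=O(m)$. By Bernstein's inequality again, each of them has total weight $O(m)$, except with probability $2e^{-3G_\eta}$. So the last term also contributes $O(\eta m)$. Adding the $O(L)$ terms and taking a union bound over the nets, the scales and the values of $m$ proves (\ref{eq-slice}).

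\textbf{All rates.} With probability at least $1-n^{-10}$, (\ref{eq-slice}) holds for all $L$ values of $q\geq2$. The items of $E_1$ contribute no error. Fix $v=f(\theta,\cdot)$ and $r$, and let $F=\sum_{y\in X}\min\{v(y),r\}$. We may assume $0<r\leq\max_Xv$, so that $r\leq F$. With $r_i=2^{-i}r$,
\[
\min\{v,r\}=\sum_{i=0}^{3L+1}\frac{r_i}{2}\,s\big(\overline{v/r_i}\big)+\min\Big\{v,\frac{r}{4n^3}\Big\}.
\]
Since $r_i\cdot\overline{v/r_i}(X)\leq F$, the slices contribute error $O(L^3\eta F)$ in total. This is at most $\varepsilon F/2$ when the constant $c$ is small. Since $\sum_y|w_y-1|\leq n^2$, the last term contributes at most $F/(4n)\leq\varepsilon F/4$. This proves (\ref{eq-clip}).

\textbf{Robustness.} Let $C$ satisfy (\ref{eq-clip}). Taking $r$ large shows that it is an $\varepsilon$-coreset. Linear programming duality gives the standard identity
\[
f_z(\theta,C)=\sup_{r\geq0}\Big(\sum_yw_y\min\{f(\theta,y),r\}-zr\Big),
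\]
and likewise for $X$. Substituting (\ref{eq-clip}), we obtain
\[
(1-\varepsilon)f_{z/(1-\varepsilon)}(\theta,X)\leq f_z(\theta,C)\leq(1+\varepsilon)f_{z/(1+\varepsilon)}(\theta,X).
\]
The trimmed loss is non-increasing in $z$. Since $z/(1-\varepsilon)\leq(1+2\varepsilon)z$ and $z/(1+\varepsilon)\geq(1-2\varepsilon)z$, the subset $C$ is a $(2\varepsilon,\varepsilon)$-robust coreset for every $z\geq0$.\qed

\end{document}
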